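# The Unlabeled Sample Complexity of Laplacian Eigenmaps for Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many unlabeled points, Laplacian Eigenmaps regression has an error bound that depends on the spectrum of a weighted Laplacian and not on any dimension. We show that the spectrum also controls how many unlabeled points are needed to attain this bound. For data observed in Gaussian noise, under a coarse local Poincaré condition, the number needed is polynomial in the number of eigenvalues below a polylogarithmic level. We assume no manifold structure, convexity or global isoperimetric inequality. A lower bound in terms of the same counting function holds in every dimension $N\ge3$. Our estimator is not computationally efficient.

## 1 Introduction

Laplacian methods for semi-supervised learning (SSL) rest on the premise that the target $f$ varies little where the input density $p$ is large, so that

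$$J_p(f)=\int|\nabla f(x)|^2p(x)\,dx \tag{1}$$

is small. Penalizing $J_p$ directly is ill-posed (Nadler et al., 2009). Laplacian Eigenmaps SSL (Belkin and Niyogi, 2004) instead regresses on the first $k$ eigenfunctions of the Laplacian. With $n$ labels and *infinite* unlabeled data, Zhou and Srebro (2011) bound its squared error by

$$\frac{J_p(f)}{\lambda_{k+1}}+\frac{Ck\log n}{n}, \tag{2}$$

where $\lambda_{k+1}$ is an eigenvalue of the weighted Laplacian of $p$. They leave open what happens with a finite number $u$ of unlabeled points.

No dimension appears in (2). Two clusters can be learned from a few labels even if each cluster is high-dimensional and intricately shaped. The finite-sample theory of graph Laplacians loses this feature. It needs a sample point in every small ball, so $u$ must be exponential in the dimension of the data (García Trillos et al., 2025; Divol, 2026). We ask whether this cost is inherent in (2).

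Our main result (Theorem 7 in Section 5) is that it is not. Let the inputs be points of a ball of radius $R$ in $\mathbb R^N$, observed in unit Gaussian noise. Suppose that typical Gaussian windows of the distribution satisfy a coarse Poincaré inequality with constant $L$ (Section 2.2). Then (2) is attained, up to a constant factor and terms that vanish with $\varepsilon$, from

$$u=K^3\,(NR/\varepsilon)^{C},\qquad K=\#\{i:\lambda_i\le CL\log^4(NR/\varepsilon)\} \tag{3}$$

unlabeled points. The same sample determines $p$ itself to total variation error $\varepsilon$. When the spectrum grows like that of a Gaussian and $L$ is polylogarithmic, $K$ is quasi-polynomial in $N$.

The difficulty is a circularity. The eigenfunctions are a short basis for smooth functions, but they are available only once $p$ is known. We break the circle in Section 3 with a general result (Theorem 3): if each step of a random process has a short description *given the law of the current state*, then the output law has a short description outright. Section 4 applies this to a process that removes noise gradually.

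Section 6 shows that the eigenvalue count cannot be avoided. There are problems that $k=2$ eigenfunctions solve, but on which every method fails until the sample size is proportional to the number of eigenvalues below an inverse polylogarithmic level.

## 2 Setup

Inputs have the form $x=z+\xi$. Here $z$ has an unknown law $\nu$ supported in the ball of radius $R\ge2$ in $\mathbb R^N$, and $\xi$ is independent with the standard Gaussian law $\gamma$. Thus $p=\nu*\gamma$, and the noise sets the unit of length. Noiseless data are discussed in Section 7.

Labels satisfy $|y|\le1$, and $f(x)=\mathbb E[y\mid x]$ has $J_p(f)<\infty$. We observe $n\ge2$ labeled and $u$ unlabeled points, all independent.

We write TV for total variation distance. Tensors carry the Hilbert–Schmidt norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For $0<s\le1$, let $p_s$ be the density of $x_s=sz+\xi$, so that $p_1=p$.

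### 2.1 Weighted Laplacian

Let $\rho$ be the convolution of $\gamma$ with a compactly supported law. Its weighted Laplacian $\Delta_\rho=-\Delta-\langle\nabla\log\rho,\nabla\rangle$ has quadratic form $J_\rho$ on $L^2(\rho)$. The spectrum $0=\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$ is discrete, because $|\nabla\log\rho|\to\infty$ at infinity while $\Delta\log\rho$ is bounded.

Let $\mathcal N_\rho(\Lambda)$ count the eigenvalues that are at most $\Lambda$, and let $\Pi$ project onto their eigenfunctions. The approximation bound of Zhou and Srebro (2011, Theorem 2) reads

$$\|g\|^2_{L^2(\rho)}\le\|\Pi g\|^2_{L^2(\rho)}+J_\rho(g)/\Lambda. \tag{4}$$

**Lemma 1.** *For all $\Lambda\ge0$ and $0<s\le1$,*

$$\mathcal N_p(\Lambda)\ge\mathcal N_\gamma(\Lambda)=\binom{N+\lfloor\Lambda\rfloor}{N},\qquad \mathcal N_{p_s}(\Lambda)\le\mathcal N_p(\Lambda)^2 .$$

*Proof.* If $g$ is a polynomial of degree at most $m$, the Hermite expansion of $g(z+\cdot)$ gives $J_p(g)\le m\|g\|^2_{L^2(p)}$. The min-max principle gives the first claim.

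The map $(x,\xi')\mapsto sx+\sqrt{1-s^2}\,\xi'$ sends $p\otimes\gamma$ to $p_s$. Composing a function with it preserves both the norm and the energy. Hence $\mathcal N_{p_s}\le\mathcal N_{p\otimes\gamma}\le\mathcal N_p\,\mathcal N_\gamma$. □

The second argument is the spectral contraction principle (Milman, 2018).

### 2.2 Tame Distributions

The *window* at $(s,x)$ is the conditional law of $sz$ given $x_s=x$. It is the part of the data seen through a Gaussian weight of width $1/s$, rescaled to unit width.

For $L\ge1$, call a law *$L$-tame* if it is the law of a sum $z_1+z_2$ of possibly dependent vectors such that

$$\operatorname{Var}g(z_1)\le L\,\mathbb E|\nabla g(z_1)|^2\ \text{ for all smooth }g,\qquad \mathbb E\,e^{|z_2|/\sqrt L}\le2 .$$

So a Poincaré inequality holds after points are moved by a distance of about $\sqrt L$. A constant $z_1$ is allowed. We call $\nu$ *$(L,\beta)$-tame* if, for each $s\in(0,1]$, the window at $(s,x_s)$ is $L$-tame with probability at least $1-\beta$.

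Every $\nu$ is $(4R^2,0)$-tame. The constant is far smaller in the following cases, and also for the high-dimensional, non-convex clusters of Section 6.

**Proposition 2.**

1. *If $\nu$ has a density in $[a,b]$ with respect to a log-concave law, then it is $(b/a,0)$-tame.*
2. *If the support of $\nu$ is covered by $e^D$ unit balls, then $\nu$ is $(C(D+j),e^{-j})$-tame for every $j\ge1$.*
3. *The product of two $(L,\beta)$-tame laws is $(4L,2\beta)$-tame.*

*Proof.* (1) Windows of a log-concave law are 1-strongly log-concave, so they have Poincaré constant at most 1. The bounded density multiplies this by at most $b/a$.

(2) Partition the support of $sz$ into at most $e^D$ cells, each inside a unit ball. Let $w_i$ be their masses and $q_i$ the corresponding parts of the density $p_s$. Draw $z'$ from the conditional law of $z$ given $x_s$, independently of $z$ given $x_s$.

The probability that $sz$ is in cell $i$ and $sz'$ is in cell $i'$ equals $\int q_iq_{i'}/p_s\le\int\min(q_i,q_{i'})$. If the centers are at distance $t\ge2$, splitting along their bisector bounds this by $(w_i+w_{i'})e^{-(t-2)^2/8}$. Summing over pairs gives $\mathbb E\,e^{|sz-sz'|^2/16}\le Ce^D$.

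By Markov's inequality, with probability at least $1-e^{-j}$ there is a point $z_1$ with $\mathbb E[e^{|sz'-z_1|^2/16}\mid x_s]\le Ce^{D+j}$. Jensen's inequality and $e^t\le e^{1/4+t^2}$ finish the proof.

(3) Windows of a product are products. The Poincaré inequality tensorizes, and the Cauchy–Schwarz inequality handles $z_2$. □

## 3 From Known to Unknown Marginals

When the input distribution is known, the number of labels needed to learn a class is governed by its metric entropy under that distribution (Benedek and Itai, 1991). When the distribution is unknown, a uniform bound on this entropy does not even imply learnability (Dudley et al., 1994). The next theorem shows that the gap closes when each marginal is itself produced by earlier steps of small entropy.

Let $\Theta$ be a family of Markov chains of length $T$ on Euclidean spaces, with a common initial law. A chain $P\in\Theta$ has law $\mu_t^P$ at time $t$ and kernel $\kappa_t^P$ from time $t$ to time $t+1$. It also comes with sets $G_t^P$ such that $\mu^P_t(G^P_t)\ge1-\beta$.

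**Theorem 3.** *Suppose that for each $t<T$ and each $Q\in\Theta$, the family $\Theta$ has a partition into at most $e^H$ cells such that any $P,P'$ in the same cell satisfy*

$$\int_{G_t^P}\mathrm{TV}\big(\kappa^P_t(x),\kappa^{P'}_t(x)\big)\,d\mu_t^Q(x)\le\alpha. \tag{5}$$

*Then, for every integer $m\ge1$, the laws $\{\mu_T^P:P\in\Theta\}$ are covered by $e^{mTH}$ total variation balls of radius $T(m\alpha+1/m+\beta)$.*

*Proof.* Put $\delta_t=t(m\alpha+1/m+\beta)$. We construct by induction a partition of $\Theta$ into at most $e^{mtH}$ groups. Each group has a probability measure $\hat\mu$ with $\mathrm{TV}(\mu_t^P,\hat\mu)\le\delta_t$ for all its members. At $t=0$ one group suffices.

Fix a group at time $t$, and write $\wedge$ for the minimum of two measures. Start with $r=\hat\mu$. While some $Q\in\Theta$ is such that $r\wedge\mu_t^Q$ has mass greater than $1/m$, select it and subtract $r\wedge\mu_t^Q$ from $r$. This stops after fewer than $m$ selections $Q_1,Q_2,\dots$, and then $\hat\mu\le r+\sum_i\mu_t^{Q_i}$. Hence for every $P$,

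$$\omega_P:=\mu_t^P\wedge\hat\mu\ \le\ \sum_i\mu_t^{Q_i}+\mu_t^P\wedge r, \tag{6}$$

and the last measure has mass at most $1/m$.

Refine the group by the partitions belonging to the $Q_i$. This gives at most $e^{mH}$ subgroups. In each one choose a member $P'$, and assign to the subgroup the measure $\hat\mu\kappa_t^{P'}$.

For $P$ in the subgroup, $\mu_t^P-\omega_P$ and $\hat\mu-\omega_P$ have the same mass, which is at most $\delta_t$. Therefore

$$\mathrm{TV}\big(\mu^P_{t+1},\hat\mu\kappa_t^{P'}\big)\le\delta_t+\int\mathrm{TV}\big(\kappa^P_t(x),\kappa^{P'}_t(x)\big)\,d\omega_P(x).$$

The complement of $G_t^P$ contributes at most $\beta$ to the integral. By (5) and (6), the rest contributes at most $m\alpha+1/m$. □

The greedy selection is essential. With a single $Q$, the kernels would be uncontrolled on a set of mass about $\delta_t$, and the error could double at every step. In (6), the uncontrolled mass is $1/m$ however large $\delta_t$ has become.

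## 4 Entropy Analysis

We verify (5) for a denoising process, whose kernels are described by conditional means given $x_s$. We first show that these functions are smooth near typical points, and then bound their entropy using the spectrum.

### 4.1 Smoothness of Conditional Means

**Lemma 4.** *Let $\pi$ be a compactly supported $L$-tame law, let $|h|\le1$, and put*

$$F(\theta)=\frac{\int h(z)\,e^{\langle\theta,z\rangle}d\pi(z)}{\int e^{\langle\theta,z\rangle}d\pi(z)} .$$

*Then $\|\nabla^iF(\theta)\|\le3\,i!\,(24\sqrt L)^i$ for all $i\ge0$ and $|\theta|\le1/(24\sqrt L)$.*

*Proof.* By scaling, take $L=1$. Define symmetric tensors $A_r$ by the formal expansion

$$e^{\langle\theta,z_1\rangle}/\,\mathbb Ee^{\langle\theta,z_1\rangle}=\sum_{r\ge0}\langle A_r(z_1),\theta^{\otimes r}\rangle .$$

All moments of $z_1$ are finite, by the Poincaré inequality. The $A_r$ are Appell polynomials, which Liu and Li (2022) also combine with that inequality.

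For a symmetric tensor $S$ of order $r\ge1$, the polynomial $\langle S,A_r\rangle$ has mean zero, and its $l$-th partial derivative is $\langle S(e_l,\cdot),A_{r-1}\rangle$. Induction with the Poincaré inequality gives $\mathbb E\langle S,A_r\rangle^2\le\|S\|^2$. By duality, applied entry by entry, $\|\mathbb E[A_r\otimes V]\|^2\le\mathbb E\|V\|^2$ for every random tensor $V$.

For a power series $\Phi=\sum_r\langle S_r,\theta^{\otimes r}\rangle$ with symmetric coefficients, set $\|\Phi\|_*=\sum_r12^{-r}\|S_r\|$. This norm is submultiplicative, since symmetrizing a tensor does not increase its norm. We have $F=\Phi_h/\Phi_1$, where

$$\Phi_h(\theta)=\sum_{r,m\ge0}\frac1{m!}\big\langle\mathbb E[h(z_1+z_2)\,A_r(z_1)\otimes z_2^{\otimes m}],\ \theta^{\otimes(r+m)}\big\rangle .$$

Since $\mathbb E|z_2|^{2m}\le2(2m)!$, the $(r,m)$ coefficient has norm at most $3^m$. So

$$\|\Phi_h-\Phi_h(0)\|_*\le\frac1{(1-1/12)(1-1/4)}-1\le\frac12 .$$

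As $\Phi_1(0)=1$ and $|\Phi_h(0)|\le1$, we get $\|F\|_*\le3$.

The function $F$ is real analytic, so it equals its Taylor series on $|\theta|<1/12$. Let $S_r$ be the coefficients of that series. For $|\theta|\le1/24$,

$$\|\nabla^iF(\theta)\|\le i!\sum_{r\ge i}\binom ri24^{i-r}\|S_r\|\le i!\,24^i\|F\|_* .\qquad\square$$

Moving $x$ to $x+\theta$ tilts the window at $(s,x)$ by $e^{\langle\theta,\cdot\rangle}$. So Lemma 4 applies to $F(x)=\mathbb E[h(z)\mid x_s=x]$.

Fix an integer $j\ge2+\log R$, and put $W=72j\sqrt L$ and $B=144jR$. Let $G$ be a set of points at which the window is $L$-tame. Every window is $4R^2$-tame, so for $0\le i\le j$,

$$\|\nabla^iF\|\le B^i\ \text{ everywhere},\qquad\|\nabla^iF(x)\|\le W^i\ \text{ if }\ \operatorname{dist}(x,G)<\frac1{24\sqrt L}. \tag{7}$$

### 4.2 Entropy under a Known Marginal

One application of (4) gives accuracy $\Lambda^{-1/2}$, which is too weak. Applying it to successive derivatives gives accuracy $2^{-j}$. The sets $G$ vary with $F$, so we first arrange for a common cutoff.

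**Lemma 5.** *Let $\rho$ be as in Section 2.1. Let $\Lambda\ge C_0Lj^4$ for a large absolute constant $C_0$, and suppose that $\mathcal N_\rho(\Lambda)\le K^2$ and $\binom{N+j}{N}\le K$. Then the pairs $(F,G)$ satisfying (7) can be partitioned into at most $\exp(Cj^2K^3)$ cells such that any two pairs in one cell satisfy*

$$\int_G(F-F')^2\,d\rho\le15j\,4^{-j}.$$

*Proof.* We use repeatedly that a ball of radius $r$ in $\mathbb R^m$ can be partitioned into $(1+4r/\eta)^m$ sets of diameter at most $\eta$. All norms of functions are in $L^2(\rho)$. Put $\alpha_0=B^{-2j}$, so that $\log(1/\alpha_0)\le Cj^2$.

*Step 1: the sets.* Let $D_G=\min\{1,24\sqrt L\operatorname{dist}(\cdot,G)\}$ and $P_\tau=e^{-\tau\Delta_\rho}$. For bounded Lipschitz $\psi$, the operator $e^{\psi}P_\tau e^{-\psi}$ has norm at most $e^{\tau\operatorname{Lip}(\psi)^2}$ on $L^2(\rho)$ (Davies, 1987). Together with Jensen's inequality this gives

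$$\int e^{\psi-P_\tau\psi}d\rho\le\int e^\psi P_\tau e^{-\psi}\,d\rho\le e^{\tau\operatorname{Lip}(\psi)^2}.$$

Apply this to multiples of $D_G$, with $\tau=c/(Lj^2)$. Chernoff's bound gives

$$\rho\big(|D_G-P_\tau D_G|>1/12\big)\le\alpha_0/4 .$$

For large $C_0$ we also have $\|(I-\Pi)P_\tau D_G\|\le e^{-\tau\Lambda}\le\sqrt{\alpha_0}/100$.

Partition the pairs so that $\Pi P_\tau D_G$ varies by at most $\sqrt{\alpha_0}/100$ within a cell. This takes $\exp(Cj^2K^2)$ cells. In one cell $\|P_\tau(D_G-D_{G'})\|\le3\sqrt{\alpha_0}/100$, and Chebyshev's inequality yields

$$\rho\big(|D_G-D_{G'}|>1/4\big)\le\alpha_0. \tag{8}$$

*Step 2: the functions.* Fix one of these cells and a set $G^*$ occurring in it. Let $\chi$ equal 1 where $D_{G^*}\le1/4$, equal 0 where $D_{G^*}\ge3/4$, and be linear in $D_{G^*}$ in between. Then $\chi$ is $48\sqrt L$-Lipschitz. By (8), each pair in the cell has two properties outside a set of measure $\alpha_0$: we have $\chi=1$ on $G$, and the second bound in (7) holds wherever $\chi>0$.

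For $0\le m\le j$ define the linear map

$$S_mF=\chi^{\,j+1-m}\cdot\big(W^{-i}\nabla^iF\big)_{0\le i\le m}.$$

For every $F$ in the cell, (7) gives $\|S_mF\|^2\le(j+1)(1+\alpha_0B^{2j})=2(j+1)$.

Since $48\sqrt L\,(j+1)\le W$, the product rule gives $J_\rho(S_mU)\le4W^2\|S_{m+1}U\|^2$ for $m<j$, where $U=F-F'$ and the energy is summed over entries. As $\Lambda\ge16W^2$, inequality (4) implies

$$\|S_mU\|^2\le\|\Pi S_mU\|^2+\tfrac14\|S_{m+1}U\|^2 .$$

Iterating,

$$\|S_0U\|^2\le\sum_{m<j}\|\Pi S_mU\|^2+8(j+1)4^{-j}. \tag{9}$$

Derivative tensors are symmetric, so the vector $(\Pi S_mF)_{m<j}$ lies in a space of dimension at most $j\binom{N+j}{N}K^2\le jK^3$. Its norm is at most $2j$. Refine the cell so that this vector varies by at most $2^{-j}$, which takes $\exp(Cj^2K^3)$ cells.

Now (9) is at most $(8j+9)4^{-j}$. Finally $\int_GU^2d\rho\le\|S_0U\|^2+4\alpha_0\le15j\,4^{-j}$. □

### 4.3 Entropy of the Input Distributions

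Given $\delta\in(0,1/2)$, set

$$j=\lceil C_0\log(NR/\delta)\rceil,\qquad\Lambda=C_0Lj^4, \tag{10}$$

enlarging $C_0$ if necessary. Let $\mathcal P(L,K,\delta)$ be the class of densities $p=\nu*\gamma$ for which $\nu$ is $(L,e^{-j})$-tame and $\mathcal N_p(\Lambda)\le K$. Different members may be nearly mutually singular and have unrelated eigenfunctions.

**Theorem 6.** *The class $\mathcal P(L,K,\delta)$ is covered by $\exp\big(K^3(NR/\delta)^C\big)$ total variation balls of radius $\delta$.*

*Proof.* For each member consider $\theta_t=tz+b_t$, where $b$ is an independent Brownian motion. This is the observation process of stochastic localization (Eldan, 2013). It starts at 0 and ends at $\theta_1\sim p$. For $t>0$, the vector $\theta_t/\sqrt t$ has density $p_s$ with $s=\sqrt t$.

The process is Markov, because the conditional law of $z$ given the past depends only on $\theta_t$. Sample it at the times $i/T$, where $T=\lceil(6R^3/\delta)^2\rceil$, and put $\zeta=R^2/T\le1$. One step from $\theta$ leads to $\theta+T^{-1/2}(z/\sqrt T+\xi)$, with $z$ drawn from its conditional law.

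We compare two such kernels through moments, as in Wu and Yang (2020). Let compactly supported laws $\pi,\pi'$ have moment tensors $M_r,M_r'$. The identity $\int\gamma(x-a)\gamma(x-a')/\gamma(x)\,dx=e^{\langle a,a'\rangle}$ gives

$$4\,\mathrm{TV}(\pi*\gamma,\pi'*\gamma)^2\le\int\frac{(\pi*\gamma-\pi'*\gamma)^2}{\gamma}=\sum_{r\ge1}\frac{\|M_r-M_r'\|^2}{r!}. \tag{11}$$

For the conditional laws of $z/\sqrt T$, the terms with $r\ge6$ sum to at most $\zeta^6$. For $r\le5$, each entry of $M_r$ has the form $\zeta^{r/2}\,\mathbb E[h(z)\mid\theta_t]$, where $h$ is a monomial divided by $R^r$.

Fix $t>0$ and a reference member $Q$, and work in the variable $\theta_t/\sqrt t$. For each member take $G_t$ to be a set of probability at least $1-e^{-j}$ on which its windows are $L$-tame. By Lemma 1 and (7), Lemma 5 applies with $\rho$ equal to the density $p_s$ of $Q$.

Refine the resulting partitions over the at most $5N^5$ monomials. By (11), the left side of (5) is then at most

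$$\tfrac12\big(30N^5j4^{-j}+\zeta^6\big)^{1/2}\le\zeta^3 .$$

At $t=0$ the moments are numbers, and rounding them gives the same bound. So (5) holds with $\alpha=\zeta^3$, $\beta=e^{-j}$ and $H=CN^5j^2K^3$.

Apply Theorem 3 with $m=\lceil\zeta^{-3/2}\rceil$. The radius is at most $3R^3/\sqrt T+Te^{-j}\le\delta$, and $mTH\le K^3(NR/\delta)^C$. □

## 5 Error Analysis with Finite Unlabeled Data

Fix $\varepsilon\in(0,1/2)$ and put $\delta=\varepsilon^2/(200R^2)$. Given $R$, $L$, $K$ and $k$, the estimator has three steps.

1. From the unlabeled points, select a center $\hat p$ of the cover in Theorem 6 by the minimum distance rule (Devroye and Lugosi, 2001, Chapter 6).
2. Consider all densities $\nu'*\gamma$ within TV distance $5\delta$ of $\hat p$, with $\nu'$ supported in the ball of radius $R$. Choose one, $\rho$, whose eigenvalue $\lambda_{k+1}(\rho)$ is at least $0.9$ times the supremum. The supremum is finite by Lemma 1. If there is no such density, take $\rho=\gamma$.
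3. Let $\hat f$ minimize the squared error on the labeled points over linear combinations of the first $k$ eigenfunctions of $\Delta_\rho$, with predictions clipped to $[-1,1]$.

Step 2 removes any need for eigengaps or for convergence of individual eigenfunctions.

**Theorem 7.** *Let $p\in\mathcal P(L,K,\delta)$ and $u\ge K^3(NR/\varepsilon)^C$. Then $\mathrm{TV}(\hat p,p)\le5\delta$ with probability at least $1-\delta$, and for all $k\ge1$, $n\ge2$ and all regression functions $f$,*

$$\mathbb E\|\hat f-f\|^2_{L^2(p)}\le\frac{3\,(J_p(f)+\varepsilon)}{\lambda_{k+1}(p)}+\frac{Ck\log n}{n}+\varepsilon\,(1+J_p(f)). \tag{12}$$

*Proof.* Suppose there are $M$ centers. The minimum distance rule has error at most $3\delta$ plus twice the largest deviation of the empirical measure on $M^2$ fixed sets (Devroye and Lugosi, 2001, Theorem 6.3). Hoeffding's inequality and Theorem 6 give the first claim.

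On that event $p$ is a candidate in step 2. Hence

$$\mathrm{TV}(\rho,p)\le10\delta,\qquad\lambda_{k+1}(\rho)\ge0.9\,\lambda_{k+1}(p).$$

*Approximation error.* Let $g=e^{-\tau\Delta_p}f$ with $\tau=\varepsilon/10$. Then $|g|\le1$, $J_p(g)\le J_p(f)$ and $\|f-g\|^2_{L^2(p)}\le\tau J_p(f)$.

We have $\nabla^2\log p=\operatorname{Cov}(z\mid x)-I\preceq R^2I$. The reverse Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) therefore gives

$$|\nabla g|^2\le\frac{R^2}{1-e^{-2R^2\tau}}\le R^2+\frac5\varepsilon .$$

It follows that $J_\rho(g)\le J_p(f)+10\delta(R^2+5/\varepsilon)\le J_p(f)+\varepsilon$.

Let $g_k$ be the clipped projection of $g$ onto the first $k$ eigenfunctions of $\Delta_\rho$. Since $(g-g_k)^2\le4$,

$$\|g-g_k\|^2_{L^2(p)}\le\frac{J_p(f)+\varepsilon}{0.9\,\lambda_{k+1}(p)}+40\delta .$$

*Estimation error.* The class in step 3 is bounded and has pseudo-dimension at most $k+1$. Given the unlabeled points, Theorem 11.5 of Györfi et al. (2002) bounds the error of least squares over this class by $2\|f-g_k\|^2_{L^2(p)}+Ck\log n/n$.

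To finish, use $\|f-g_k\|^2\le5\|f-g\|^2+\frac54\|g-g_k\|^2$, and add $4\delta$ for the event that step 1 fails. □

## 6 Lower Bound

The eigenvalue count in Theorem 7 can be much larger than $k$. We show that it is needed even when $k=2$. As in Singh et al. (2008) and Niyogi (2013), the hard examples are interlocking clusters. Ours wind around each other according to a random smooth field.

**Theorem 8.** *Let $d\ge1$, $A\ge2$, $\varepsilon\in(0,1/2)$, $N=d+2$ and $\ell=\log(dA/\varepsilon)$. There is a family of pairs $(\nu,f)$ with the following properties.*

1. *Each $\nu$ is supported in the ball of radius $A\sqrt d+C\sqrt\ell$, and is $(C(\ell+j),e^{-j})$-tame for every $j\ge1$.*
2. *Each member has $\lambda_3(p)\ge c/A^2$ and $J_p(f)/\lambda_3(p)\le\varepsilon$.*
3. *Let $K_0$ be the largest value of $\mathcal N_p(c/\ell^2)$ in the family. If $n+u\le K_0/200$, then every estimator has $\mathbb E\|\hat f-f\|^2_{L^2(p)}\ge1/2$ for some member.*

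*Proof.* Put $r=C_1\sqrt\ell$ and $b=c_1/r^4$, with $C_1$ large and $c_1$ small. Let $\Omega=\{\omega\in(2\pi/A)\mathbb Z^d:|\omega|^2\le b\}$. With independent standard normal coefficients, define

$$h(q)=\frac4{\sqrt{|\Omega|}}\sum_{\omega\in\Omega}\big(g_\omega\cos\langle\omega,q\rangle+g_\omega'\sin\langle\omega,q\rangle\big).$$

Write $e(t)=(\cos t,\sin t)$. Let $q$, $v$ and $\sigma$ be independent and uniform on $[0,A]^d$, the unit disc and $\{\pm1\}$ respectively. Let $\nu_h$ be the law of

$$z=\big(q,\ \sigma r\,e(h(q))+v\big).$$

For $x=(x',x'')\in\mathbb R^d\times\mathbb R^2$, let the label be $f_h(x)$, the value of $\langle x'',e(h(x'))\rangle$ clipped to $[-1,1]$. Split the noise as $\xi=(\xi',\xi'')$ in the same way.

*Choice of the family.* By the symmetry of $\Omega$, each directional derivative of $h$ has variance at most $16b/d$. Bernstein's inequality for trigonometric polynomials shows that $\operatorname{Lip}(h)$ is at most four times the largest such derivative over $1/2$-nets of the cube and of the unit sphere. These nets give at most $e^{Cd\ell}$ pairs. So with probability at least $0.99$,

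$$\operatorname{Lip}(h)\le C\sqrt{b\ell}\le1/r. \tag{13}$$

Let $E$ be the event $\sigma\langle x'',e(h(x'))\rangle\le1$. Outside $E$ we have $f_h(x)=\sigma$ and $\nabla f_h(x)=0$. For $r>8$, the event $E$ requires either $|\xi''|>r/4$ or $|h(q+\xi')-h(q)|>1$.

Given $q$ and $\xi'$, this increment is a centered Gaussian with variance at most $16b|\xi'|^2/d$. Also $\mathbb P(|\xi'|^2>r^2d)\le2e^{-r^2/4}$. Hence $\mathbb P(E)\le5e^{-r^2/32}$, and with probability at least $0.99$,

$$\mathbb P(E\mid h)\le500\,e^{-r^2/32}. \tag{14}$$

The family consists of the pairs $(\nu_h,f_h)$ for which (13) and (14) hold.

*Property 1.* In the window at $(s,x)$, the last two coordinates have norm at most $r+1$. The law of the first $d$ coordinates is a unit Gaussian restricted to a cube and multiplied by a positive factor. By (13), the logarithm of this factor is $(|x''|+r+1)$-Lipschitz.

Multiplying a 1-strongly log-concave law by the exponential of an $a$-Lipschitz function moves it by at most $a$ in the $\infty$-Wasserstein distance (Khudiakova et al., 2025). With probability at least $1-e^{-j}$ we have $|x_s''|\le r+1+\sqrt{2j}$. The window is then the law of $z_1+z_2$, where $z_1$ has Poincaré constant at most 1 and $|z_2|\le3(r+1)+\sqrt{2j}$.

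*Property 2.* Let $\mu$ be the law of $(q,v,\xi)$. Its Poincaré constant is at most $CA^2$. By (13), $p$ is an equal mixture of two $C$-Lipschitz images of $\mu$. So a function with mean zero under both components satisfies $\|g\|^2_{L^2(p)}\le CA^2J_p(g)$, which gives $\lambda_3(p)\ge c/A^2$. Moreover

$$J_p(f_h)\le\mathbb E\big[\mathbf 1_E\,(1+|x''|^2/r^2)\mid h\big]\le Ce^{-r^2/64}.$$

This is at most $\varepsilon\lambda_3(p)$ when $C_1$ is large.

*Property 3.* Composing with the same two maps gives $\mathcal N_p(\Lambda)\le2\mathcal N_\mu(C\Lambda)$, with Neumann conditions on the cube and the disc. Up to the level $b/4$ only the cube contributes eigenvalues, so $\mathcal N_\mu(b/4)\le|\Omega|$. Thus $K_0\le2|\Omega|$, and it suffices to treat $n+u\le|\Omega|/100$.

Draw $h$ from the unrestricted Gaussian law. For each training point, reveal $q,v,\sigma,\xi$ and the two values $h(q)$ and $h(q+\xi')$. These determine the point and its label.

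Write $h(q)=4\langle g,\psi(q)\rangle$, where $g$ collects the coefficients and $|\psi(q)|=1$. By orthogonality of the Fourier modes, $\mathbb E\,\psi(q)\psi(q)^\top\preceq I/|\Omega|$. At a test point, the projection of $\psi(q)$ onto the revealed directions therefore has mean squared length at most $2(n+u)/|\Omega|\le0.02$.

So with probability at least $0.96$, the value $h(q)$ is conditionally Gaussian with variance at least 8. In that case, the Fourier series of the wrapped Gaussian shows that the laws of $e(h(q))$ and $-e(h(q))$ are within total variation $2\sum_{m\ge1}e^{-4m^2}\le0.04$.

Let $\bar\sigma$ be the conditional mean of the test sign given the revealed data and the test input. Then $\mathbb E\bar\sigma^2\le\mathbb E|\bar\sigma|\le0.08$, so every estimator has $\mathbb E(\hat f(x)-\sigma)^2\ge0.92$.

We may assume $|\hat f|\le1$. Replacing $\sigma$ by $f_h(x)$ then costs at most $4\,\mathbb P(E)\le0.02$, and discarding the fields outside the family costs at most $0.08$. Some member therefore has error at least $1/2$. □

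On this family, two labels' worth of structure is all that matters: Theorem 7 with $k=2$ and accuracy $\varepsilon/A^2$ gives error $O(\varepsilon+\log n/n)$. The whole difficulty lies in the unlabeled data.

The proof gives the threshold $|\Omega|/100$. For fixed $d$ this is $A^d$ up to logarithmic factors. For fixed $\varepsilon$ and $A=\log^2d$ it is at least $d^{\,c\log^2d}$ for large $d$. So $K$ in (3) cannot be replaced by any polynomial in $k$, $N$, $R$ and $L$.

## 7 Discussion

**Comparison to Graph Laplacian Analyses.** Green et al. (2023) prove minimax rates for regression on graph eigenvectors in fixed dimension. García Trillos et al. (2025) obtain the rate $u^{-2/(d+4)}$ for eigenpairs on a $d$-dimensional manifold.

The closest result in its assumptions is that of Divol (2026). It controls the spectrum at a fixed bandwidth under a coarse Poincaré inequality and volume doubling, once $u$ exceeds the reciprocal of the smallest mass of a ball. In our setting every ball of radius at most $\sqrt N/2$ has mass at most $e^{-cN}$. We use no doubling condition, and the eigenvalue count takes the place of the volume. For the family of Section 6 with $A$ polylogarithmic, the count is quasi-polynomial in $N$.

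**Comparison to Other High-Dimensional Methods.** Cabannes et al. (2021) avoid exponential sample sizes through source and capacity conditions in a fixed kernel space. Bizeul and Klartag (2025, 2027) learn Lipschitz functions under log-concave laws that admit good polynomial approximation, including all strongly log-concave laws. Both approaches fix the approximating space in advance, whereas ours depends on the unknown $p$.

Gatmiry et al. (2025) and Chen et al. (2025) use successive noise levels to learn Gaussian mixtures. Koehler et al. (2025) use a higher-order spectral gap to sample from $p$ when an accurate score estimate is supplied. Theorem 6 uses the spectrum to learn $p$ itself.

**Data without Noise.** Noise can be added by the learner. Suppose the clean inputs $z\sim\nu$ have regression function $f_0$, and that every window satisfies a Poincaré inequality with constant $L$. By the proof of Proposition 2, this covers the setting of Zhou and Srebro (2011) on a convex domain, with $L=b/a$.

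For $f(x)=\mathbb E[f_0(z)\mid x]$ we have $\nabla f=\operatorname{Cov}(f_0(z),z\mid x)$, and so

$$\mathbb E\,(f_0(z)-f(x))^2\le LJ_\nu(f_0),\qquad J_p(f)\le L^2J_\nu(f_0).$$

Conditioning on $z$ and using the Gaussian Poincaré inequality gives $1/\lambda_{k+1}(p)\le1/\lambda_{k+1}(\nu)+1$. In units where $\lambda_{k+1}(\nu)=1$, Theorem 7 thus recovers (2) for the clean problem, up to a factor $CL^2$ and the terms in $\varepsilon$.

**Open Questions.** The upper and lower bounds evaluate the counting function at levels that differ by a polylogarithmic factor, and we have not optimized the exponents. We do not know whether tameness can be dropped, which would leave the spectrum as the only hypothesis. Finally, the estimator searches a very large cover, and the results say nothing about what an efficient algorithm, or the empirical graph Laplacian, can achieve with this many points.
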